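# Oracle optimality of predictive risk stopping for the Expectation Maximization algorithm with Poisson data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we prove that stopping the Expectation Maximization (EM) algorithm at the minimum of the PAUKL risk estimator of Massa and Benvenuto is asymptotically as good as stopping it with knowledge of the truth. The setting is Poisson deconvolution with a finitely smoothing point spread function. The object is bounded above and below, and may have edges. With high probability, the predictive error of the selected iterate is at most $1+o(1)$ times the smallest one along the whole EM sequence, plus a polylogarithmic term. The result is uniform in the number of pixels and allows far less than one count per pixel. The selected iterate also reconstructs the object at the minimax rate, up to logarithms, without knowledge of its smoothness. The proof combines a non-asymptotic Stein's Lemma for Poisson variables, a dimension-free stability estimate for EM, and a lower bound on the error of every iterate.

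## 1. Introduction

The EM algorithm for Poisson data, called Richardson–Lucy in deconvolution [17, 23, 25], is a standard reconstruction method in astronomy, microscopy and emission tomography. Its iterates first approach the object and then fit the noise [20, 22]. The number of iterations is therefore a regularization parameter, which has to be chosen from the data.

Available rules include the discrepancy principle [5], data splitting [7] and the minimization of an estimate of the Kullback–Leibler (KL) predictive risk. Deledalle [9] derived such an estimate, PUKLA, from Hudson's identity [12]. Massa and Benvenuto [18] introduced PAUKL, a Poisson analogue of Stein's Unbiased Risk Estimator (SURE). They proved that its bias vanishes as the counts grow, for a fixed iteration and a fixed number of pixels. In their experiments its minimizer is close to the iterate with the smallest predictive error, and it also gives a good reconstruction. Unbiasedness explains neither observation. The rule acts on one realization of the data, and the iteration it selects diverges with the counts.

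For linear regularization with Gaussian noise both observations are theorems. Kneip [13], following Li [15], proved sharp oracle inequalities for the predictive error, and Li and Werner [14] obtained optimal reconstruction rates. For nonlinear methods, Bellec and Zhang [4] treat finite families of Lipschitz estimators with Gaussian noise, and Bellec and Tan [3, 26] treat a fixed number of iterations of first order methods with random designs. These results do not apply to EM. The elementary bound on the Lipschitz constant of its $k$-th iterate is exponential in $k$, and mirror descent, a close relative, can indeed be exponentially unstable [27]. The classical description of noise propagation in EM [2] relies on a linearization.

In this work we prove both observations for mildly ill-posed deconvolution (Theorem 5.1). Neither the algorithm nor the estimator is modified, the data are not split, and the initial image need not be close to the object. To our knowledge, this is the first oracle inequality for EM stopped by a Stein-type risk estimate. We show that the sensitivity of the $k$-th prediction to the data grows only like a small power of $k$, and that this power controls the fluctuations of PAUKL. We then show that the predictive error is bounded below by a strictly larger power of $k$.

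Section 2 fixes the model. Section 3 gives the non-asymptotic Stein's Lemma. Section 4 applies it along the EM iterations, also when the forward model is inexact. Section 5 contains the main theorem and section 6 our conclusions. The proofs are in the Appendix.

## 2. Mathematical formulation

Images are functions on a periodic $d$-dimensional grid with $M=m^d$ pixels. We write $\int u$ for the mean over the pixels and $\langle u,v\rangle=\int uv$. This mean also normalizes convolution, the norms $\|\cdot\|_p$ and the Fourier coefficients $\hat u(\omega)$, $\omega\in\mathbb Z^d\cap(-m/2,m/2]^d$. We set $\|u\|_{H^t}^2=\sum_\omega(1+|\omega|)^{2t}|\hat u(\omega)|^2$. The quantities $u\cdot v$, $\|u\|_{\ell^1}$ and
$$D_{\rm KL}(u,v)=\sum_i \Big(u_i\log\frac{u_i}{v_i}+v_i-u_i\Big)$$
are unnormalized sums, and $\mathrm{KL}=D_{\rm KL}/M$. Products and quotients of images are pixelwise.

Let $Hx=h*x$, let $x^*$ be the object and let $b$ be a constant background. With exposure $n$, the data are independent counts
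$$Y\sim\mathcal P(\lambda),\qquad \lambda=\frac nM(\mu^*+\Delta),\qquad \mu^*=Hx^*+b .$$
Here $\Delta$ is a modelling error with $\|\Delta\|_\infty\le b/2$. The case $\Delta=0$ is the inverse crime setting of [18]. With $y=MY/n$, the EM algorithm is
$$x_0=1,\qquad \mu_k=Hx_k+b,\qquad g_k=H^\top(y/\mu_k)-1,\qquad x_{k+1}=x_k(1+g_k).$$
Its prediction is $\hat\lambda_k=n\mu_k/M$, and its predictive error is $\mathrm{PE}_k=D_{\rm KL}(\lambda,\hat\lambda_k)$.

We fix $\kappa\ge1$ and $a\ge2d$, and assume throughout:

* **(H1)** $h\ge0$, $\int h=1$ and $\kappa^{-1}\le(1+|\omega|)^a|\hat h(\omega)|\le\kappa$ for all $\omega$.
* **(H2)** $\kappa^{-1}\le b\le\kappa$, $\ \kappa^{-1}\le x^*\le\kappa$ and $\sqrt n\le M\le n^\kappa$.

In section 5 we also assume:

* **(H3)** $\Delta=0$ and $\|\log x^*\|_{H^s}\le\kappa$ for some unknown $s\in(0,a]$.

Sampled periodic Matérn kernels satisfy (H1). Piecewise smooth objects satisfy (H3) with $s<1/2$. A bounded object on a dark sky fits (H2) if the algorithm is given only a fixed fraction of the true background, since the rest becomes part of $x^*$.

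We put
$$L=\log n,\qquad \beta=\frac d{2a}\le\frac14,\qquad \gamma=\frac\beta{1+\beta}=\frac d{2a+d},\qquad K=\big\lfloor (n/L^3)^{1/(1+\beta)}\big\rfloor .$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,a,s,\kappa$, and $n$ is always large. An event holds *with high probability* if, for every $A>0$, its probability is at least $1-n^{-A}$ when $n\ge n_0(A,d,a,s,\kappa)$.

## 3. Non-asymptotic Stein's Lemma for Poisson variables

The estimator of [18] and the associated stopping rule are
$$\mathrm{PAUKL}_k=D_{\rm KL}(Y,\hat\lambda_k)+\sum_iY_i\,\partial_i\log(\hat\lambda_k)_i-\frac M2,\qquad \hat k\in\mathop{\rm arg\,min}_{1\le k\le K}\mathrm{PAUKL}_k ,$$
where $\partial_i=\partial/\partial Y_i$. For a vector field $f$, and with $e_i$ the canonical basis, define
$$J(f)=(Y-\lambda)\cdot f(Y)-\sum_iY_i\,\partial_if_i(Y),\qquad I(f)=\sum_iY_if_i(Y-e_i)-\lambda\cdot f(Y).$$
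Expanding the divergences with $f=\log(\hat\lambda_k/\lambda)$ gives
$$\mathrm{PAUKL}_k=\mathrm{PE}_k+Z-J(f),\qquad Z=D_{\rm KL}(Y,\lambda)-\frac M2. \tag{1}$$
The term $Z$ does not depend on $k$, so it has no effect on $\hat k$. Likewise, PUKLA equals $\mathrm{PE}_k-I(f)$ up to a term independent of $k$.

The Stein's Lemma of [18] bounds the mean of $J(f)$ in fixed dimension. We need to bound $J(f)$ itself, uniformly in the dimension.

**Lemma 3.1 (Non-asymptotic Stein's Lemma).** *Fix $\delta\in(0,1/2]$. Let $1\le P\le\sqrt n$, $1\le\Gamma\le n$ and $\mathcal N(\phi)=\|\phi\|_2+P^{-1/2}\|\phi\|_\infty$. Let $f:\mathbb R_+^M\to\mathbb R^M$ satisfy*

*(i) $\|f(Y)\|_\infty\lesssim n+\|Y\|_{\ell^1}$ for all $Y$, and $\|\mathbb Ef(Y)\|_\infty\le\Gamma$.*

*Suppose that, for all $Y$ in a set $\mathcal G$ of probability at least $1-e^{-L^3}$,*

*(ii) $e\mapsto f(Y+e)$ extends holomorphically to the complex ball $\|e\|_{\ell^1}<n^\delta P$, on which*
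$$\mathcal N\big(f(Y+e)-f(Y)\big)\le\Gamma\sqrt P\,\|e\|_{\ell^1}/n ;$$

*(iii) $M^{-1}\sum_j\mathcal N(\partial_jf(Y))^2\le\Gamma^2/n^2$.*

*Then, with high probability (with $n_0$ depending also on $\delta$),*
$$|J(f)|+|I(f)|\le L^4\big(\sqrt n\,\|f(Y)\|_2+\Gamma\big).$$

By (iii), $\Gamma$ plays the role that the Frobenius norm of the Jacobian has in the Gaussian variance formula of [4]. Condition (ii) concerns only the addition or removal of a moderate number of photons, wherever they fall. For this reason no lower bound on the counts per pixel is needed.

## 4. Predictive risk along the EM iterations

The next result verifies these conditions for EM, with an explicit dependence on the iteration. It requires no smoothness of the object.

**Proposition 4.1 (Stability of EM).** *Let $1\le k\le\min(K,\|\Delta\|_2^{-2})$. Then $f=\log(\hat\lambda_k/\lambda)$ satisfies the hypotheses of Lemma 3.1 with*
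$$\delta=\gamma^2/2,\qquad P=k^{\beta/(1-\beta)},\qquad \Gamma=CL^{3/2}k^\gamma .$$
*On $\mathcal G$ we also have $\mathrm{PE}_k\asymp n\|f(Y)\|_2^2$.*

The linearized EM step is naturally measured in a norm weighted by $x_k$, which changes at each iteration. The proof uses instead a fixed pair of dual norms determined by $H$ and $\mu^*$. In these norms the relative growth in one step is quadratic in the residual, and the squared residuals are summable.

Lemma 3.1, Proposition 4.1, identity (1) and a union bound over $k$ give the following theorem.

**Theorem 4.1 (Uniform accuracy of PAUKL).** *With high probability, simultaneously for all $1\le k\le\min(K,\|\Delta\|_2^{-2})$,*
$$\big|\mathrm{PAUKL}_k-\mathrm{PE}_k-Z\big|\le L^6\big(\sqrt{\mathrm{PE}_k}+k^\gamma\big).$$

If the data are generated by another point spread function $\tilde h$, then $\Delta=(\tilde h-h)*x^*$. Theorem 4.1 thus gives a range of iterations on which PAUKL follows the true predictive error in the non-inverse crime setting, as was observed numerically in [18].

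## 5. Optimality of the stopping rule

We now assume (H3) and put
$$\sigma=\frac sa,\qquad \chi=\frac1{1+\min(\sigma,\beta)}<1,\qquad k_s=\big\lceil (n/L^3)^{1/(1+\beta+\sigma)}\big\rceil .$$
Theorem 4.1 is useful for selection only if $k^\gamma$ is small compared with $\mathrm{PE}_k$. This must hold at every iteration, since otherwise the rule could miss a narrow dip of the error curve.

**Proposition 5.1 (Lower bound on the predictive error).** *With high probability:*

*(i) $\mathrm{PE}_k\ge L^{-9}\min(k,K)^\beta$ for all $k\ge L^4k_s$;*

*(ii) $1+\mathrm{PE}_k\ge L^{-14}k^{\gamma/\chi}$ for all $1\le k\le K$.*

**Theorem 5.1 (Oracle inequality and reconstruction error).** *Assume (H1)–(H3), and let $\mathrm{PE}^*=\inf_{k\ge1}\mathrm{PE}_k$. With high probability,*
$$\mathrm{PE}_{\hat k}\le \mathrm{PE}^*+L^C(1+\mathrm{PE}^*)^{\chi} \tag{2}$$
*and*
$$\mathrm{KL}(x^*,x_{\hat k})\le L^C\,n^{-2s/(2s+2a+d)} . \tag{3}$$

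The benchmark in (2) is the best iterate for the observed data, including the iterates beyond $K$. Since $\chi<1$, we have
$$\mathrm{PE}_{\hat k}/\mathrm{PE}^*\longrightarrow1$$
as soon as $\mathrm{PE}^*$ exceeds a fixed power of $\log n$. By Proposition 5.1, this condition can fail only when the best iteration is itself polylogarithmic in $n$. The exponent in (3) is the usual minimax one for an operator of order $a$ (see [1] for Poisson data), and the rule does not use $s$ or $\kappa$.

**Remark.** Since Lemma 3.1 also bounds $I(f)$, Theorem 5.1 holds for the minimizer of PUKLA. If $M\le n$, it also holds when the divergence in PAUKL is replaced by the Monte-Carlo estimate $\sum_{i,j}Y_i\eta_i\eta_j\partial_jf_i$ with a single standard normal vector $\eta$. Indeed, $\max_iY_i\le L^2n/M$ with high probability, so by (iii) the matrix $(Y_i\partial_jf_i)$ has Frobenius norm at most $L^2\Gamma$. The exponential tail bound for Gaussian quadratic forms then bounds the additional error by $L^4\Gamma$.

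## 6. Conclusions

For finitely smoothing deconvolution, minimizing PAUKL selects the best EM iterate to first order in predictive error. It also gives an adaptive reconstruction, as unbiased risk minimization does for linear methods with Gaussian noise. Lemma 3.1 is not specific to EM and applies to any method that satisfies its stability conditions.

The constants and the powers of $\log n$ are large, so the results are asymptotic in nature. They concern the global minimum of PAUKL on $[1,K]$, and not its first local minimum. They do not cover Gaussian or band-limited point spread functions, or vanishing objects with an exactly specified background. These cases remain open.

## Appendix

### A.1. The Stein's Lemma

Thinning the counts with probability $p$ gives risk estimates that tend to Hudson's as $p\to0$ [19]. We compare dyadic values of $p$, in the spirit of [6, 10], and reach $p=0$ by polynomial extrapolation.

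**Proof of Lemma 3.1.** Put $q=L$, $\mathbb E_q[X]=(\mathbb E|X|^q)^{1/q}$, $R=n^\delta P$ and $D_jf(Y)=f(Y+e_j)-f(Y)$.

*1) Differences and derivatives.* On $\mathcal G$, Cauchy's estimates and (ii) give
$$\mathcal N\big(f(Y\pm e_j)-f(Y)\mp\partial_jf(Y)\big)\le\frac{2\Gamma\sqrt P}{nR}\le\frac\Gamma{n\sqrt P}.$$
Hence $|J(f)-I(f)|\le\Gamma\|Y\|_{\ell^1}/n$, and it suffices to bound $I(f)$. We also obtain
$$\mathbb E_q\Big[\Big(\frac1M\sum_j\mathcal N(D_jf)^2\Big)^{1/2}\Big]\lesssim\frac\Gamma n,\qquad \max_j\mathbb E_q[\mathcal N(D_jf)]\lesssim\frac{\Gamma\sqrt P}n, \tag{A1}$$
because, by (i) and the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes $O(ne^{-L^2/2})$.

*2) A decoupled estimate.* For a càdlàg martingale with $X_0=0$, the Burkholder–Rosenthal inequality [11, 21] states that
$$\mathbb E_q[X_1]\lesssim q\big(\mathbb E_q[\langle X\rangle_1^{1/2}]+\mathbb E_q[\sup\nolimits_t|X_t-X_{t-}|]\big).$$
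Let $U\sim\mathcal P(\rho)$ be the value at time 1 of a Poisson process, and let $\varphi$ have polynomial growth. When coordinate $j$ jumps, the martingale $\mathbb E[\varphi(U)|\mathcal F_t]$ jumps by $\mathbb E[D_j\varphi(U)|\mathcal F_{t-}]$. The inequalities of Jensen, Minkowski and Doob therefore give
$$\mathbb E_q[\varphi-\mathbb E\varphi]\lesssim q\,\mathbb E_q\Big[\Big(\sum_j\rho_j(D_j\varphi)^2\Big)^{1/2}\Big]+q\,\mathbb E_q\big[\max_j|D_j\varphi|\big]. \tag{A2}$$
In particular, if $P/n\le p\le1$, $V\sim\mathcal P(p\lambda)$ and $\phi$ is deterministic, then
$$\mathbb E_q[(V-p\lambda)\cdot\phi]\lesssim q\big(\sqrt{pn}\,\|\phi\|_2+\|\phi\|_\infty\big)\le q\sqrt{pn}\,\mathcal N(\phi). \tag{A3}$$

Let $X\sim\mathcal P((1-p)\lambda)$ and $U,V\sim\mathcal P(p\lambda)$ be independent, and put $f^p(z)=\mathbb Ef(z+U)$. Conditionally on $(X,V)$, apply (A2) to $\varphi(U)=(V-p\lambda)\cdot f(X+U)$. Then bound $D_j\varphi$ by (A3), conditionally on $X+U$, which has the law of $Y$.

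By Minkowski's inequality and (A1), the first moment on the right of (A2) is $O(qp\Gamma)$. The second is $O(M^{1/q}q\sqrt{pnP}\,\Gamma/n)$, which is also $O(qp\Gamma)$. Thus
$$\mathbb E_q\big[(V-p\lambda)\cdot(f(X+U)-f^p(X))\big]\lesssim q^2p\,\Gamma. \tag{A4}$$
Taking $p=1$ and computing the conditional variance in $V$, we deduce
$$\mathbb E_q\big[\sqrt n\,\|f(Y)-\mathbb Ef\|_2\big]\lesssim q^2\Gamma. \tag{A5}$$

*3) Thinning.* Let $V$ retain each count of $Y$ with probability $p$, and define
$$I_p(f)=p^{-1}\,\mathbb E\big[(V-p\lambda)\cdot f^p(Y-V)\,\big|\,Y\big].$$
For $p\le1/2$ write $Y=Y'+U+V$, with independent terms of means $(1-2p)\lambda$, $p\lambda$ and $p\lambda$. Since $U$ and $V$ are exchangeable,
$$I_p-I_{2p}=p^{-1}\,\mathbb E\big[(V-p\lambda)\cdot(f^p(Y'+U)-f^{2p}(Y'))\,\big|\,Y\big].$$
The expectation on the right is a conditional expectation of the variable in (A4), with $X=Y'+U'$ and $U'$ an independent copy of $U$. Hence $\mathbb E_q[I_p-I_{2p}]\lesssim q^2\Gamma$.

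The term $I_1=(Y-\lambda)\cdot\mathbb Ef$ is controlled by (A3) and (i). Summing over the $O(L)$ dyadic scales, and using (A5) and Markov's inequality, we obtain with probability at least $1-n^{-A}$
$$|I_p(f)|\le C_AL^3\big(\sqrt n\,\|f(Y)\|_2+\Gamma\big)\qquad\text{for all dyadic }p\in[P/n,1]. \tag{A6}$$

*4) Extrapolation.* In this step constants may depend on $\delta$. Fix $Y\in\mathcal G$ with $\|Y\|_{\ell^1}\lesssim n$. Let $\tilde f$ be the Taylor polynomial of $f$ at $Y$ of degree $D=\lceil3/\delta\rceil$. Whenever $Y+e\in\mathbb N^M$,
$$\|(f-\tilde f)(Y+e)\|_\infty\lesssim n^2(\|e\|_{\ell^1}/R)^{D+1}. \tag{A7}$$
This follows from Cauchy's estimates if $\|e\|_{\ell^1}\le R/2$. Otherwise it follows by bounding $f$ with (i) and $\tilde f$ term by term.

Let $p_0$ be the smallest dyadic number not below $P/n$, and let $p_i=2^ip_0$ for $0\le i\le D$. For these values of $p$, the conditional $r$-th moments of $\|U\|_{\ell^1}$ and $\|V\|_{\ell^1}$ are $O_r(P^r)$. Hence (A7) gives $I_{p_i}(f-\tilde f)=O(1)$, and also $I(f-\tilde f)=O(1)$.

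By the form of binomial and Poisson moments, $pI_p(\tilde f)$ is a polynomial in $p$ of degree at most $D+1$ that vanishes at 0. Its derivative at 0 is $I(\tilde f)$, because the event $\{V=e_i,\,U=0\}$ has conditional probability $pY_i+O(p^2)$. Lagrange interpolation gives $I(\tilde f)=\sum_ic_iI_{p_i}(\tilde f)$, where the $c_i$ depend only on $D$. The claim follows from (A6). $\square$

### A.2. Norms and noise

Functions may now be complex valued. For a weight $w\ge0$ we write $\|u\|_w^2=\int w|u|^2$. Let $\|u\|_W=\sum_\omega|\hat u(\omega)|$ be the Wiener norm and let $\delta_j=Me_j$. For real $T\ge1$, let $\Pi_T$ be the projection on the frequencies with $1+|\omega|\le T^{1/(2a)}$. Young's inequality, the Cauchy–Schwarz inequality and (H1) give
$$\|uv\|_{H^a}\lesssim\|u\|_W\|v\|_{H^a}+\|u\|_{H^a}\|v\|_W,\qquad \|u\|_W\lesssim T^{\beta/2}\big(\|u\|_2+T^{-1/2}\|u\|_{H^a}\big), \tag{A8}$$
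$$\|\Pi_Th\|_{H^a}\lesssim T^{\beta/2},\qquad\|h-\Pi_Th\|_2\lesssim T^{(\beta-1)/2},\qquad\|h-\Pi_Th\|_\infty\lesssim T^{\beta-1/2}. \tag{A9}$$

For $t>d/2$, a smooth function of finitely many real functions bounded in $H^t$ is bounded in $H^t$ [24]. This passes from the torus to the grid, since trigonometric interpolation and sampling are uniformly bounded in $H^t$. Moreover, $\|Hz\|_W\lesssim\|Hz\|_{H^d}\lesssim\|z\|_1$. So if $x\ge0$ and $\|x\|_1\lesssim1$, every fixed smooth function of the positive pair $(Hx+b,\mu^*)$ has bounded Wiener norm. We use this without further comment.

Let $Gz=H^\top(Hz/\mu^*)$, and define the dual Hilbert norms
$$|z|_G^2=\langle\bar z,Gz\rangle\asymp\|Hz\|_2^2,\qquad\|u\|_{\mathcal H}^2=\langle\bar u,G^{-1}u\rangle\asymp\|u\|_{H^a}^2 .$$
The norms suited to $T$ iterations are
$$\|u\|_{(T)}=\min_{u=u'+u''}\big(\|u'\|_{\mathcal H}+\sqrt T\|u''\|_\infty\big),\qquad |z|_T=\max\big(|z|_G,\,T^{-1/2}\|z\|_1\big),$$
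$$[\xi]_T=\sup\big\{\|H^\top(\phi\xi)\|_{(T)}:\|\phi\|_W\le1\big\}.$$
They measure perturbations of $\log x$, of $x$ and of $y$, respectively. We have
$$\|u\|_\infty\lesssim\|u\|_{(T)},\qquad|z|_T\lesssim\|z\|_1,\qquad|\langle u,z\rangle|\le\|u\|_{(T)}|z|_T,\qquad\|uv\|_{(T)}\lesssim\|u\|_{(T)}\|v\|_{(T)} .$$
If $u$ is real and bounded in $\|\cdot\|_{(T)}$, so is $F(u)$ for smooth $F$, because $F(u)=F(u')+O(|u''|)$.

Put $P_T=T^{\beta/(1-\beta)}$. Estimate (A9) at $T^{1/(1-\beta)}$ gives $[\delta_j]_T\lesssim\sqrt{P_T}$. Hence
$$[\phi\xi]_T\le\|\phi\|_W[\xi]_T,\qquad[\xi]_T\lesssim\min\big(\|\xi\|_2,\sqrt{P_T}\|\xi\|_1\big),\qquad\|Hz\|_\infty\lesssim\sqrt{P_T}\,|z|_T, \tag{A10}$$
$$\|H^\top(\xi Hz)\|_{(T)}\lesssim[\xi]_T\|z\|_1,\qquad|\langle\xi,Hz\rangle|+\|H^\top(\xi Hz)\|_\infty\lesssim[\xi]_T|z|_T . \tag{A11}$$
The last bound uses $H^\top(\xi Hz)(j)=\langle H^\top(\xi H\delta_j),z\rangle$.

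The next lemma replaces a pointwise lower bound on the iterates, which we do not have.

**Lemma A.1.** *If $x\ge0$, $\|x\|_1\lesssim1$ and $|x-x^*|_G^2\lesssim T^{-1-\beta}$, then*
$$\|u\|_2+T^{-\beta/2}\|u\|_\infty\lesssim\|u\|_x+T^{-1/2}\|u\|_{(T)} .$$

**Proof.** Split $u=u'+u''$ optimally. Since $\|u''\|_\infty\le T^{-1/2}\|u\|_{(T)}$, it suffices to treat $u'$. By (H2) and (A8),
$$\|u'\|_2^2\lesssim\|u'\|_x^2+|\langle|u'|^2,x^*-x\rangle|\lesssim\|u'\|_x^2+T^{-1/2}\|u'\|_{H^a}\big(\|u'\|_2+T^{-1/2}\|u'\|_{H^a}\big).$$
This bounds $\|u'\|_2$, and (A8) then bounds $\|u'\|_\infty$. $\square$

Let $\zeta=y-\mathbb Ey$, $\zeta'=\zeta/\mu^*$ and $\nu_T^2=L^3T^\beta/n$. Note that $\nu_T\le T^{-1/2}$ for $T\le K$.

**Lemma A.2.** *On a set $\mathcal G$ of probability at least $1-e^{-L^3}$, for all $T\in[1,n]$,*
$$[\zeta]_T\lesssim\nu_T,\qquad\|H^{-1}\Pi_T\zeta'\|_\infty\lesssim\sqrt T\,\nu_T .$$
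*Moreover, with high probability, $\|\Pi_T\zeta'\|_2^2\gtrsim T^\beta/n$ for all $T\le n$ with $T^\beta\ge L^9$.*

**Proof.** Bernstein's inequality gives $|\langle\zeta,\phi\rangle|\lesssim\nu_1\|\phi\|_2+\nu_1^2\|\phi\|_\infty$ with the required probability, simultaneously for polynomially many deterministic $\phi$. There are at most $M$ distinct projections $\Pi_T$, and the supremum defining $[\zeta]_T$ is attained at a Fourier mode $\phi$. For such a mode, $\|\Pi_T(\phi\zeta)\|_2\lesssim\nu_T$. By (A9), also $\sqrt T\|(1-\Pi_T)H^\top(\phi\zeta)\|_\infty\lesssim\nu_T+\nu_T^2$. This gives the first bound.

The kernel of $H^{-1}\Pi_T$ has $2$-norm $O(T^{(1+\beta)/2})$ and supremum $O(T^{1/2+\beta})$. This gives the second bound.

For the last claim, apply Lemma 3.1 to the affine field $f=(\Pi_T\zeta')/\mu^*$, with $P=T^\beta$ and $\Gamma=CT^{\beta/2}$. Here $(Y-\lambda)\cdot f=n\|\Pi_T\zeta'\|_2^2=:X$, while
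$$\sum_iY_i\partial_if_i=\operatorname{rank}(\Pi_T)\int y/(\mu^*)^2\gtrsim T^\beta .$$
These two quantities differ by $O(L^4(\sqrt X+T^{\beta/2}))$, so $X\gtrsim T^\beta$. $\square$

### A.3. Energy estimates

From now on $Y\in\mathcal G$, so that $H^\top y\asymp1$. Since $\int x_{k+1}\le\int y$, for every $k$ we have $\|x_k\|_1\lesssim1$, $\mu_k\asymp1$ and $1+g_k\asymp1$. For $z>0$ put
$$\mu_z=Hz+b,\qquad z^+=zH^\top(y/\mu_z),\qquad \ell(z)=\int\Big(y\log\frac{\mu_z}{\mu^*}-\mu_z+\mu^*\Big),$$
and write $\ell_k=\ell(x_k)$ and $r_k=|x_k-x^*|_G$.

We use two classical inequalities [8]:
$$\ell_{k+1}-\ell_k\ge\mathrm{KL}(x_{k+1},x_k)\gtrsim\|g_k\|_{x_k}^2,\qquad \ell(z)-\ell_k\le\mathrm{KL}(z^+,x_k)-\mathrm{KL}(z^+,x_{k+1}). \tag{A12}$$
We check them in the presence of a background. The first follows from Jensen's inequality in the form $\mu_k\log(\mu_{k+1}/\mu_k)\ge H(x_k\log(1+g_k))$. For the second, Jensen's inequality and $\log t\le t-1$ give
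$$\int z^+\log(1+g_k)\ge\int z^+\log\frac{z^+}z+\int y\Big(1-\frac b{\mu_z}\Big)\log\frac{\mu_z}{\mu_k}\ge\int y\log\frac{\mu_z}{\mu_k}+\int(x_{k+1}-z).$$
In the last step we used $\int yb(1/\mu_z-1/\mu_k)=\int(x_{k+1}-z^+)$.

Next, $\ell_k=\langle y-\mu^*,\log(\mu_k/\mu^*)\rangle-\mathrm{KL}(\mu^*,\mu_k)$. The logarithm is $H(x_k-x^*)$ times a smooth function of $(\mu_k,\mu^*)$. By (A11), for all $k$ and all $T\ge1$,
$$\ell_k+c\,r_k^2\le C[y-\mu^*]_T\big(r_k+T^{-1/2}\|x_k-x^*\|_1\big). \tag{A13}$$

Fix an integer $T\le\min(K,\|\Delta\|_2^{-2})$ and put $\varepsilon_k=r_k+T^{-1/2}$. Then $[y-\mu^*]_T\lesssim T^{-1/2}$, and (A13) gives $\ell_k+cr_k^2\le C/T$. Summing (A12) with $z=x^*$ gives $-\sum_{l\le k}\ell_l\le C$, and hence $-\ell_k\le C/(k+1)$. It follows that, for $k\le T$,
$$r_k^2\lesssim\frac1{k+1},\qquad\sum_{l\le T}\varepsilon_l^2\lesssim1,\qquad\sum_{l\le T}(l+1)\|g_l\|_{x_l}^2\lesssim L,\qquad\|g_k\|_{(T)}\lesssim\varepsilon_k . \tag{A14}$$
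The third bound is the sum over $k$ of $\sum_{l=k}^T\|g_l\|_{x_l}^2\lesssim1/(k+1)$. The fourth follows from $g_k=H^\top((y-\mu_k)/\mu_k)$ and (A10).

**Lemma A.3.** *Let $1\le k\le T$, and let $w_l=x_l$ or $0\le w_l\le(x_l+x^*)/2$. The recursions below are assumed for $l<k$.*

*(a) Let $v_0=0$, $\psi_l=G(v_l-z)$ and $v_{l+1}=v_l-w_l(\psi_l+F_l)$, with*
$$\|F_l\|_{w_l}\le\tfrac12\|\psi_l\|_{w_l}+C\varepsilon_l|v_l|_T+\alpha_l .$$
*Then $|v_k|_T^2\lesssim|z|_G^2+\sum_{l<k}\alpha_l^2$.*

*(b) Let $t_l=u_l+\phi_l$ and $u_{l+1}=u_l-G(w_lt_l)+\rho_l$, with $\|\rho_l\|_{(T)}\lesssim\alpha+\varepsilon_l\|t_l\|_{w_l}$. Then*
$$\|u_k\|_{(T)}^2+\sum_{l<k}\|t_l\|_{w_l}^2\lesssim\|u_0\|_{(T)}^2+k^2\alpha^2+\sum_{l<k}\|\phi_l\|_{w_l}^2 .$$

**Proof.** In step $l$ we write $\|\cdot\|$ for $\|\cdot\|_{w_l}$. We have $|H(w_l\phi)|^2\le(Hw_l)\,H(w_l|\phi|^2)$ and $Hw_l\le\mu^*+|\mu_l-\mu^*|$. Since $h$ is bounded, this gives
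$$|w_l\phi|_G^2\le(1+Cr_l)\|\phi\|^2 . \tag{A15}$$

(a) Expanding the square and using (A15),
$$|v_{l+1}-z|_G^2\le|v_l-z|_G^2-\|\psi_l\|^2+\|F_l\|^2+C\varepsilon_l\|\psi_l+F_l\|^2 .$$
Since $\|\psi_l\|\lesssim|v_l-z|_G$, we have $C\varepsilon_l\|\psi_l\|^2\le\frac14\|\psi_l\|^2+C'\varepsilon_l^2|v_l-z|_G^2$. Therefore
$$|v_{l+1}-z|_G^2+\tfrac14\|\psi_l\|^2\le|v_l-z|_G^2+C\big(\alpha_l^2+\varepsilon_l^2|v_l|_T^2+\varepsilon_l^2|z|_G^2\big).$$
Moreover, $T^{-1}\|v_k\|_1^2\lesssim\sum_{l<k}\|\psi_l+F_l\|^2$. Summing over $l$, we find
$$|v_k|_T^2\lesssim|z|_G^2+\sum_{l<k}\big(\alpha_l^2+\varepsilon_l^2|v_l|_T^2\big).$$
The same holds at all earlier times, so Gronwall's lemma and (A14) prove (a).

(b) Split $u_0$ and each $\rho_l$ optimally, and define
$$u'_{l+1}=u_l'-G(w_lt_l)+\rho_l',\qquad u''_{l+1}=u_l''+\rho_l'',\qquad E_l=\|u_l'\|_{\mathcal H}^2+T\|u_l''\|_\infty^2 .$$
Since $u_l'=t_l-\phi_l-u_l''$, (A15) gives
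$$\|u_l'-G(w_lt_l)\|_{\mathcal H}^2\le\|u_l'\|_{\mathcal H}^2-\|t_l\|^2+2\|\phi_l+u_l''\|\,\|t_l\|+C\varepsilon_l\|t_l\|^2 .$$
Here $\|t_l\|\lesssim\sqrt{E_l}+\|\phi_l\|$ and $\|u_l''\|^2\lesssim\varepsilon_l^2E_l$. Adding $\rho_l$ increases the energy by at most $C(\sqrt{E_l}+\|\phi_l\|)\|\rho_l\|_{(T)}+\|\rho_l\|_{(T)}^2$. By Young's inequality,
$$E_{l+1}+\tfrac14\|t_l\|^2\le\big(1+C\varepsilon_l^2+C/k\big)E_l+C\|\phi_l\|^2+Ck\alpha^2 .$$
Gronwall's lemma proves (b). $\square$

**Proof of Proposition 4.1.** Denote by $T$ the iteration in the statement, and put $\Lambda=LT^\gamma$. Let $\xi$ be complex, with $\alpha=[\xi]_T$ and $\sqrt T\Lambda\alpha\le c_0$. We mark with a tilde the quantities computed from $y+\xi$, and write $v_l=\tilde x_l-x_l=x_l(e^{u_l}-1)$. We prove by induction that these are well defined for $l\le T$, and that
$$|v_l|_T\lesssim\Lambda\alpha,\qquad\|u_l\|_\infty\lesssim\sqrt l\,\Lambda\alpha . \tag{A16}$$
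Assume that $\|u_l\|_\infty\le c_1$ and $|v_l|_T\le c_1T^{-1/2}$ for $l<k$, where $c_0\ll c_1\ll1$. The implicit constants below do not depend on $c_0$ or $c_1$.

*1) The logarithmic perturbation.* For $l<k$ we have $\|Hv_l\|_W\lesssim c_1$, so a Neumann series gives $\|1/\tilde\mu_l\|_W\lesssim1$. A direct computation shows that
$$\tilde g_l-g_l=-Gv_l+H^\top(\xi/\tilde\mu_l)-H^\top(\eta_lHv_l),\qquad\eta_l=\frac y{\mu_l\tilde\mu_l}-\frac1{\mu^*}. \tag{A17}$$
By (A10), $[\eta_l]_T\lesssim\varepsilon_l$. By (A11),
$$\|\tilde g_l-g_l\|_{(T)}\lesssim\alpha+|v_l|_G+\varepsilon_l\|v_l\|_1\lesssim\min\big(\varepsilon_l,\ \alpha+\|v_l\|_1\big)\lesssim c_1 .$$
We can therefore expand $u_{l+1}-u_l=\log\big(1+(\tilde g_l-g_l)/(1+g_l)\big)$ in the algebra norm $\|\cdot\|_{(T)}$. With (A14), this gives
$$u_{l+1}=u_l-Gv_l+\rho_l,\qquad\|\rho_l\|_{(T)}\lesssim\alpha+\varepsilon_l\|v_l\|_1 ,$$
and also $\|u_k\|_\infty\le1/2$. Apply Lemma A.3(b) with $w_l=x_l$ and $t_l=e^{u_l}-1$. Since $|\phi_l|\lesssim c_1|t_l|$, the terms $\phi_l$ are absorbed by the left-hand side. Thus $\|u_l\|_{(T)}\lesssim l\alpha$ for $l\le k$.

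*2) The additive perturbation.* By the definition of $\alpha$, we can write $H^\top(\xi/\mu^*)=Gz+O(\alpha/\sqrt T)$ uniformly, with $|z|_G\lesssim\alpha$. By (A11), replacing $\mu^*$ by $\tilde\mu_l$ changes the left-hand side by $O(\alpha|\tilde x_l-x^*|_T)=O(\alpha\varepsilon_l)$. Hence (A17) gives
$$\|\tilde g_l-g_l+G(v_l-z)\|_\infty\lesssim\varepsilon_l(\alpha+|v_l|_T).$$
Since $v_{l+1}=v_l+x_l\big[(e^{u_l}-1)g_l+e^{u_l}(\tilde g_l-g_l)\big]$, Lemma A.3(a) yields
$$V^2:=\max_{l\le k}|v_l|_T^2\lesssim\alpha^2+\sum_{l<k}\|g_lu_l\|_{x_l}^2 . \tag{A18}$$

*3) Closing the induction.* For $1\le l\le k$, duality gives $\|u_l\|_{x_l}^2\lesssim|\langle\bar u_l,v_l\rangle|\lesssim l\alpha V$. By (A14), Lemma A.1 applies to $x_l$ with parameter $l^{1/(1+\beta)}$. It gives
$$\|u_l\|_\infty^2\lesssim l\,\big(l^\gamma\alpha V+l^{2\gamma}\alpha^2\big).$$
Inserting this in (A18) and using (A14), we get $V^2\lesssim L(T^\gamma\alpha V+T^{2\gamma}\alpha^2)$. This proves (A16) at step $k$. The induction closes if $c_0$ is small enough.

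*4) The hypotheses of Lemma 3.1.* For every $Y$ we have $b\le\mu_T\lesssim1+\|y\|_1$, which gives (i). On $\mathcal G$ we have $\mu_T\asymp1$, so $\mathrm{PE}_T\asymp n\|f\|_2^2$.

A perturbation $e$ of $Y$ corresponds to $\xi=Me/n$, with $\alpha\lesssim\sqrt{P_T}\|e\|_{\ell^1}/n$. If $\|e\|_{\ell^1}<n^\delta P_T$, then $P_T^3\le T\le n^{1-\gamma}$ implies
$$\sqrt T\Lambda\alpha\lesssim L\,T^{1+\gamma}n^{\delta-1}\le Ln^{-\delta}.$$
So the estimates above hold on this ball. The iterates are rational in $e$ with nonvanishing denominators, and $\tilde\mu_T/\mu_T$ is close to 1. Hence (A16) and (A10) give (ii).

Let $\dot u_l[\xi]$ and $\dot v_l[\xi]$ be the derivatives in the direction $\xi$. For each pixel $i$, duality, (A10) and (A16) give
$$\frac1M\sum_j|\dot u_l[\delta_j](i)|^2=\sup_{\|\xi\|_2\le1}|\dot u_l[\xi](i)|^2\lesssim l\Lambda^2 .$$
Apply (A18) to $\xi=t\delta_j$, divide by $t^2$, let $t\to0$ and average over $j$. We obtain
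$$\frac1M\sum_j|\dot v_T[\delta_j]|_T^2\lesssim P_T+\Lambda^2\sum_{l<T}l\,\|g_l\|_{x_l}^2\lesssim L\Lambda^2,$$
because $P_T\le T^{2\gamma}$. Since $\partial_jf=H\dot v_T[\delta_j]/(n\mu_T)$, (A10) gives (iii). $\square$

### A.4. Upper and lower bounds on the errors

We now assume (H3), so that $\zeta=y-\mu^*$ and $\mathrm{PE}_k\asymp nr_k^2$. We work on the event where all conclusions of Lemma A.2 hold. Put
$$S_k=\langle x_k-x^*,\log(x_k/x^*)\rangle,\qquad\vartheta_T=T^{-\sigma}+T\nu_T^2 .$$
Then $\mathrm{KL}(x^*,x_k)\le S_k$ and $\|x_k-x^*\|_1^2\lesssim S_k$. If $\|z-x^*\|_\infty\le1/(2\kappa)$, we also have
$$\mathrm{KL}(z,x_k)\lesssim S_k+\|z-x^*\|_\infty^2 . \tag{A19}$$
Indeed, where $x_k\in[1/(4\kappa),4\kappa]$, the integrands of $\mathrm{KL}(z,x_k)$ and $\mathrm{KL}(x^*,x_k)$ are comparable to squared differences. Elsewhere both are comparable to $1+x_k+|\log x_k|$.

**Lemma A.4.** *For integers $1\le k\le T\le K$,*
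$$S_k\lesssim\vartheta_T+Tr_k^2,\qquad r_T^2+|\ell_T|\lesssim\vartheta_T/T .$$
*In particular, $S_T\lesssim\vartheta_T$ and $\mathrm{PE}_{k_s}\lesssim L^3k_s^\beta$.*

**Proof.** Write $\log x^*=\theta'+\theta''$, where $\theta'$ is a de la Vallée Poussin mean at frequency $T^{1/(2a)}$. Then
$$\|\theta'\|_{H^a}^2\lesssim T^{1-\sigma},\qquad\|\theta''\|_2^2\lesssim T^{-\sigma},\qquad\|\theta''\|_\infty\lesssim1 .$$
Put $u_l=\log x_l-\theta'$ and $t_l=\log(x_l/x^*)$. Let $w_l$ be the logarithmic mean of $x_l$ and $x^*$, so that $w_lt_l=x_l-x^*$ and $\|t_l\|_{w_l}^2=S_l$. We have
$$g_l=-G(w_lt_l)+H^\top(\zeta/\mu_l)+H^\top\big((1/\mu^*-1/\mu_l)H(w_lt_l)\big).$$
Moreover, $\|\log(1+g_l)-g_l\|_{(T)}\lesssim\|g_l\|_{(T)}^2\lesssim\varepsilon_l(\nu_T+\sqrt{S_l})$. So Lemma A.3(b) applies with $\alpha=\nu_T$ and $\phi_l=-\theta''$.

Separating the pixels where $x_l>Rx^*$, with $R\ge2$, gives
$$\|\theta''\|_{w_l}^2\lesssim R\,T^{-\sigma}+S_l/\log^2R . \tag{A20}$$
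For a large constant $R$ the last term is absorbed, and we obtain
$$\max_{k\le T}\|u_k\|_{(T)}^2+\sum_{l<T}S_l\lesssim T\vartheta_T .$$
By duality, $S_k\le\|u_k\|_{(T)}\big(r_k+C\sqrt{S_k/T}\big)+\sqrt{S_k}\,\|\theta''\|_{w_k}$. Together with (A20), this proves the first claim.

Choose $l\le T/2$ with $S_l\lesssim\vartheta_T$. Since $\|(x^*)^+-x^*\|_\infty\lesssim\nu_1$, summing (A12) from $l$ to $T$ and using (A19) gives $-\ell_T\lesssim\vartheta_T/T$. By (A13) and the first claim,
$$\ell_T+cr_T^2\le C\nu_T\big(r_T+\sqrt{\vartheta_T/T}\big).$$
As $\nu_T^2\le\vartheta_T/T$, the second claim follows. $\square$

**Proof of Proposition 5.1(i).** We show that a late iterate has fitted part of the noise. Put $T=\min(k,K)$, $j=T/L^4\ge k_s$ and $\phi=\Pi_j\zeta'$. Let $z=x^*+\tau H^{-1}\phi$, where $\tau>0$ is a small constant. By Lemma A.2,
$$\|z-x^*\|_\infty+\|z^+-x^*\|_\infty\lesssim\sqrt j\,\nu_j\le L^{-2}.$$
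We also have $\int y\phi^2\lesssim\|\phi\|_2^2+\nu_1\|\phi\|_W^2\lesssim\|\phi\|_2^2$, because $\nu_1j^\beta\le1$. The inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le1/2$, then gives
$$\ell(z)\ge(\tau-C\tau^2)\|\phi\|_2^2\gtrsim j^\beta/n .$$
By (A19) and Lemma A.4, $\mathrm{KL}(z^+,x_{k_s})\lesssim j\nu_j^2$. Summing (A12) from $k_s$ to $T$, we find
$$\ell_k\ge\ell_T\ge\frac{c\,j^\beta}n-\frac{Cj\nu_j^2}T=\Big(c-\frac CL\Big)\frac{j^\beta}n\gtrsim L^{-4}\nu_T^2 .$$

On the other hand, $\|x_k-x^*\|_1^2\lesssim T\nu_T^2$. For $k\le K$ this follows from Lemma A.4, and for $k>K$ from $K\nu_K^2\asymp1$. Estimate (A13) with parameter $L^{12}T$ therefore gives
$$\ell_k\lesssim L^{3/2}\nu_T\,(r_k+L^{-6}\nu_T).$$
Hence $r_k\gtrsim L^{-11/2}\nu_T$, that is, $\mathrm{PE}_k\gtrsim L^{-8}T^\beta$. $\square$

**Proof of Proposition 5.1(ii).** Since $\gamma/\chi\le\beta$, part (i) allows us to assume $k\le L^4k_s$. Define $T$ by $T^{1+\beta}=L^{-9}k^{1/\chi}$. Then $T\le k/2$ and $T^\beta\ge L^{-2}k^{\gamma/\chi}$. The claim is trivial if $T^\beta<L^{12}$, so we assume the contrary.

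For $k/2\le l\le k$ we have $\vartheta_l\lesssim L^9k^{-\sigma}$, and Lemma A.4 gives
$$r_l^2+|\ell_l|+\nu_T^2\lesssim T^{-1-\beta}. \tag{A21}$$
In particular, Lemma A.1 applies to these $x_l$ with parameter $T$.

*1) The iteration is almost linear just before $k$.* Put $N=\lfloor T/L^4\rfloor$, and let $k-N\le l\le k$. Since $\|g_l\|_{(T)}\lesssim r_l+\nu_T$, Lemma A.1 gives $\|g_l\|_\infty\lesssim T^{\beta/2}\|g_l\|_{x_l}+1/T$. By (A12), (A21) and the Cauchy–Schwarz inequality, $\sum_{l=k-N}^{k-1}\|g_l\|_\infty\lesssim\sqrt{N/T}$. Thus $\|x_l/x_k-1\|_\infty\lesssim L^{-2}$.

Write $H^\top\zeta'=Gz+O(\nu_T/\sqrt T)$ uniformly, with $z$ real and $|z|_G\lesssim\nu_T$. Put $p_l=x_l-x^*-z$. Then
$$\big\|H^\top((y-\mu_l)/\mu^*)+Gp_l\big\|_\infty\lesssim\nu_T/\sqrt T . \tag{A22}$$
By (A11), replacing the denominator $\mu^*$ by $\mu_l$ costs $O(\nu_T|x_l-x^*|_T+r_l^2)$. Hence $\|g_l+Gp_l\|_\infty\lesssim T^{-1/2}(\nu_T+|p_l|_G)$. With $BF=x_kF$ and $Q=BG$, we obtain
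$$p_{l+1}=(1-Q)p_l+BF_l,\qquad\|F_l\|_{x_k}\lesssim L^{-2}\|Gp_l\|_{x_k}+T^{-1/2}(\nu_T+|p_l|_G).$$
As a map from the norm $\|\cdot\|_{x_k}$ to the norm $|\cdot|_G$, the operator $B$ has adjoint $G$. So $Q=BB^*$ is self-adjoint, $|Q^{1/2}p|_G=\|Gp\|_{x_k}$, and $0\le Q\le3/2$ by (A15).

*2) The fast modes have relaxed.* We use a Lyapunov–Perron argument. Put $j=N/L$, $\varrho=1-1/j$ and
$$\|p\|_Q=|(Q+1/j)^{1/2}p|_G,\qquad X=\max_{k-N\le l\le k}\varrho^{k-l}\|p_l\|_Q .$$
Since $\sqrt{j/T}\le L^{-5/2}$, we have $\varrho^{k-l}\|F_l\|_{x_k}\lesssim\Phi:=L^{-2}X+\nu_T/\sqrt T$.

On the spectral subspace $Q>1/j$, solve the recursion forward from $k-N$. For every integer $i\ge0$,
$$\sup_{1/j\le t\le3/2}t\,|1-t|^i\lesssim\varrho^{\,i}\Big(\frac1j+\frac1{i+1}\Big).$$
Since $\varrho^N\le1/n$ and $\sum_{i<N}(1/j+1/(i+1))\lesssim L$, this subspace contributes $O(1/n+L\Phi)$ to $X$.

On the subspace $Q\le1/j$, solve backward from $k$. There $(1-Q)^{-1}$ has norm at most $\varrho^{-1}$, and the component of $BF$ has $Q$-norm at most $2\|F\|_{x_k}/j$. This subspace contributes $O(|p_k|_G/\sqrt j+L\Phi)$.

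The resulting term $O(X/L)$ is absorbed by the left-hand side. We conclude that
$$\|Gp_k\|_{x_k}\le X\lesssim(r_k+\nu_T)/\sqrt j .$$

*3) The low frequencies of the noise have been fitted.* Lemma A.1 applied to $Gp_k$, together with (A22), gives
$$\|H^\top((y-\mu_k)/\mu^*)\|_2\lesssim(r_k+\nu_T)/\sqrt j .$$
Put $T'=T/L^{12}$, so that $(T')^\beta\ge L^{-3}T^\beta\ge L^9$ and $T'/j\asymp L^{-7}$. By (H1), $\|\Pi_{T'}\phi\|_2\lesssim\sqrt{T'}\|H^\top\phi\|_2$ for every $\phi$. Lemma A.2 therefore yields
$$\frac{(T')^\beta}n\lesssim\|\Pi_{T'}\zeta'\|_2^2\lesssim r_k^2+L^{-7}\nu_T^2\le r_k^2+\frac{(T')^\beta}{Ln}.$$
Hence $\mathrm{PE}_k\gtrsim(T')^\beta\ge L^{-5}k^{\gamma/\chi}$. $\square$

### A.5. The main theorem

**Proof of Theorem 5.1.** By Lemma A.4, $\mathrm{PE}^*\lesssim L^3k_s^\beta$. Since $K/k_s\ge n^c$, Proposition 5.1(i) shows that the infimum is attained at some $k^*\le K$.

Theorem 4.1, Proposition 5.1(ii) and $\chi\ge1/2$ give
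$$|\mathrm{PAUKL}_k-\mathrm{PE}_k-Z|\le2L^{20}(1+\mathrm{PE}_k)^\chi\qquad(1\le k\le K).$$
As $\mathrm{PAUKL}_{\hat k}\le\mathrm{PAUKL}_{k^*}$, it follows that
$$\mathrm{PE}_{\hat k}\le\mathrm{PE}^*+4L^{20}(1+\mathrm{PE}_{\hat k})^\chi .$$
Thus $1+\mathrm{PE}_{\hat k}\le\max\{2(1+\mathrm{PE}^*),\,(8L^{20})^{1/(1-\chi)}\}$. Substituting this in the right-hand side proves (2).

In particular, $\mathrm{PE}_{\hat k}\lesssim L^3k_s^\beta$. Proposition 5.1(i) then forces $\hat k\le T:=\lceil L^{13/\beta}k_s\rceil\le K$. By Lemma A.4,
$$\mathrm{KL}(x^*,x_{\hat k})\le S_{\hat k}\lesssim\vartheta_T+T\,\mathrm{PE}_{\hat k}/n\le L^Ck_s^{-\sigma}.$$
Since $\sigma/(1+\beta+\sigma)=2s/(2s+2a+d)$, this proves (3). $\square$

## References

[1] Antoniadis A and Bigot J 2006 Poisson inverse problems *Ann. Statist.* **34** 2132

[2] Barrett H H, Wilson D W and Tsui B M W 1994 Noise properties of the EM algorithm: I. Theory *Phys. Med. Biol.* **39** 833

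[3] Bellec P C and Tan K 2024 Uncertainty quantification for iterative algorithms in linear models with application to early stopping, arXiv:2404.17856

[4] Bellec P C and Zhang C-H 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference *Ann. Statist.* **49** 1864

[5] Bertero M, Boccacci P, Talenti G, Zanella R and Zanni L 2010 A discrepancy principle for Poisson data *Inverse Problems* **26** 105004

[6] Bousquet O, Klochkov Y and Zhivotovskiy N 2020 Sharper bounds for uniformly stable algorithms *Proc. COLT*

[7] Coakley K J and Llacer J 1991 Use of cross-validation as a stopping rule in emission tomography image reconstruction *Proc. SPIE* **1443**

[8] Csiszár I and Tusnády G 1984 Information geometry and alternating minimization procedures *Statist. Decisions* Suppl. **1** 205

[9] Deledalle C-A 2017 Estimation of Kullback–Leibler losses for noisy recovery problems within the exponential family *Electron. J. Stat.* **11** 3141

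[10] Feldman V and Vondrák J 2019 High probability generalization bounds for uniformly stable algorithms with nearly optimal rate *Proc. COLT*

[11] Hitczenko P 1990 Best constants in martingale version of Rosenthal's inequality *Ann. Probab.* **18** 1656

[12] Hudson H M 1978 A natural identity for exponential families with applications in multiparameter estimation *Ann. Statist.* **6** 473

[13] Kneip A 1994 Ordered linear smoothers *Ann. Statist.* **22** 835

[14] Li H and Werner F 2020 Empirical risk minimization as parameter choice rule for general linear regularization methods *Ann. Inst. Henri Poincaré Probab. Stat.* **56** 405

[15] Li K-C 1987 Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set *Ann. Statist.* **15** 958; see also [16]

[16] Li K-C 1986 Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing *Ann. Statist.* **14** 1101

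[17] Lucy L B 1974 An iterative technique for the rectification of observed distributions *Astron. J.* **79** 745

[18] Massa P and Benvenuto F 2020 Predictive risk estimation for the Expectation Maximization algorithm with Poisson data, arXiv:2011.05965

[19] Oliveira N L, Lei J and Tibshirani R J 2022 Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques, arXiv:2212.01943

[20] Pouchol C and Verdier O 2019 The ML-EM algorithm in continuum: sparse measure solutions, arXiv:1909.01966

[21] Ren Y-F and Tian F-J 2003 On the Rosenthal's inequality for locally square integrable martingales *Stochastic Process. Appl.* **104** 107

[22] Resmerita E, Engl H W and Iusem A N 2007 The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis *Inverse Problems* **23** 2575

[23] Richardson W H 1972 Bayesian-based iterative method of image restoration *J. Opt. Soc. Am.* **62** 55

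[24] Runst T and Sickel W 1996 *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations* (Berlin: de Gruyter)

[25] Shepp L A and Vardi Y 1982 Maximum likelihood reconstruction for emission tomography *IEEE Trans. Med. Imaging* **1** 113

[26] Tan K and Bellec P C 2026 Generalization error estimation for primal–dual algorithms in non-smooth regression, arXiv:2608.13870

[27] Vansover-Hager S, Schliserman M, Schlisselberg O and Koren T 2026 Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity, arXiv:2606.11431
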